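# Spurious directions in dimension reduction without the linearity condition

Claude

*Autonomous unpublished manuscript*

**Summary.** Sliced inverse regression and the covariance methods for the central $k$th-moment subspace can report spurious directions when the predictors violate the linearity condition. We ask which predictor distributions keep the number of these directions small. Let $e_d$ be the largest number that can occur, in the population, in a regression with $d\geq2$ indices. For standardized predictors $Z$ whose characteristic function is analytic away from the origin, we show that if $e_d<\binom{d+m-1}{m}$ then the distribution of $u^{\mathrm T}Z$ depends on $u$ only through its length and a few polynomials of degree at most $m$. Their number is bounded independently of the number of predictors, and every threshold is exact. The least weighted count of such polynomials lies between $e_d$ and $d+(2^m-1)e_d$. Under the same condition, two-index regressions control overestimation in regressions with more indices, whereas single-index regressions do not. The analyticity condition cannot be replaced by finiteness of all moments.

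*Keywords*: Central subspaces; Conditional moments; Covariance subspaces; Linearity condition; Sliced inverse regression

## 1. Introduction

Sufficient dimension reduction replaces a $p\times1$ predictor vector by a few linear combinations that carry its information about a response $Y$. Sliced inverse regression (SIR) (Li, 1991) and the $\mathrm{cov}_k$ method (Yin and Cook, 2002) find such combinations from covariances between the predictors and functions of $Y$. Both rely on a linearity condition for the predictors. This condition holds for all subspaces only when the predictors are elliptical (Eaton, 1986).

Yin and Cook (2002), section 7.1, described what remains without it. The covariance vectors then fall in a subspace $\mathcal L$ that contains the target subspace and may be larger. They did not consider how much larger. This matters for a summary of the data: with 100 predictors and two indices, a four-dimensional $\mathcal L$ is still a substantial reduction, but a 100-dimensional $\mathcal L$ is none. We ask what a bound on the dimension of $\mathcal L$ says about the predictors.

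Section 2 gives the background. In Section 3 we define the *excess* $e_d$, which is the worst case number of spurious directions with $d$ indices. The excess is small when the departure from ellipticity is described by a few polynomials of low degree. Our main result, in Section 4, is the converse, for $d\geq2$ and characteristic functions that are analytic away from the origin. It applies to an excess of any size, and the permitted degree increases by one at each of the thresholds

$$d,\qquad \frac{d(d+1)}2,\qquad \frac{d(d+1)(d+2)}6,\qquad\ldots.$$

Section 5 connects the excesses for different numbers of indices. Assumptions and related algebraic work are discussed in Section 6. Proofs are collected in Appendix A.

Throughout, $Z$ is the standardized predictor vector, so $E(Z)=0$ and $\mathrm{var}(Z)=I_p$. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$, and $\partial_u=u^{\mathrm T}\nabla$ is the derivative along $u$. A *form* is a real homogeneous polynomial of positive degree on $\mathbb R^p$. We write

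$$N_d(j)=\binom{d+j-1}{j}$$

for the number of monomials of degree $j$ in $d$ variables.

## 2. The linearity condition

### 2.1. Definitions

A subspace $\mathcal S$ is a dimension reduction subspace (DRS) if $Y$ is independent of $Z$ given $P_{\mathcal S}Z$; see Cook (1998). It is a $k$th-moment DRS if $E(Y^j\mid Z)$ is a function of $P_{\mathcal S}Z$ for $j\leq k$. The population targets of $\mathrm{cov}_k$ and SIR are respectively

$$\mathcal S^{(k)}_{\mathrm{cov}}=\mathrm{span}\{E(YZ),\ldots,E(Y^kZ)\}$$

and the inverse mean subspace $\mathcal S_{E(Z|Y)}$, which is spanned by the values of $E(Z\mid Y)$.

Let $\mathcal L(\mathcal S)$ be the smallest subspace that contains $E(Z\mid P_{\mathcal S}Z)$ with probability 1. As Yin and Cook (2002) observed, $\mathcal S\subseteq\mathcal L(\mathcal S)$, and $\mathcal S^{(k)}_{\mathrm{cov}}\subseteq\mathcal L(\mathcal S)$ when $\mathcal S$ is a $k$th-moment DRS. Both facts follow by conditioning on $P_{\mathcal S}Z$. In the same way, $\mathcal S_{E(Z|Y)}\subseteq\mathcal L(\mathcal S)$ when $\mathcal S$ is a DRS. The linearity condition is the statement $\mathcal L(\mathcal S)=\mathcal S$.

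### 2.2. Previous approaches

Eaton (1986) showed that $\mathcal L(\mathcal S)=\mathcal S$ for every line $\mathcal S$ if and only if $Z$ is spherical. Hall and Li (1993) and Steinberger and Leeb (2018) gave conditions under which linearity holds approximately for most subspaces when $p$ is large. Their results concern the magnitude of the non-linearity and not its dimension.

Other work has modified the methods. Cook and Nachtsheim (1994) reweighted the predictors, and Li and Dong (2009) reformulated inverse regression so that linearity is not needed. Closest to our question is the work of Guan *et al.* (2017). For mixtures of skew elliptical distributions, they studied when covariance vectors identify the central subspace and proposed adjustments for when they do not. They began with a family of distributions and derived the behaviour of the method. We begin with a bound on $\dim\mathcal L(\mathcal S)$ and derive the structure of the distribution.

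## 3. The excess

*Definition 1.* For $1\leq d<p$, the *excess* of $Z$ is

$$e_d=\max_{\dim\mathcal S=d}\{\dim\mathcal L(\mathcal S)-d\}.$$

A subspace that attains the maximum is called *regular*.

We work with the real function

$$\psi(u)=E\{\cos(u^{\mathrm T}Z)+\sin(u^{\mathrm T}Z)\}.$$

Its even and odd parts are the real and imaginary parts of the characteristic function, so it determines the distribution of $Z$.

The *analyticity condition* is that $\psi$ is real analytic on $\mathbb R^p\setminus\{0\}$. It holds when the moment-generating function is finite near the origin, and hence for all bounded predictors. It also holds for finite mixtures of non-singular multivariate $t$-distributions, because Laplace transforms of probability distributions on $(0,\infty)$ are analytic on $(0,\infty)$.

*Proposition 1.*

(a) For every subspace $\mathcal S$, $\mathcal L(\mathcal S)=\mathrm{span}\{\nabla\psi(x):x\in\mathcal S\}$.

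(b) The regular subspaces of dimension $d$ form an open set. Under the analyticity condition, almost every subspace of dimension $d$ is regular.

(c) If $\ell=\dim\mathcal L(\mathcal S)\geq1$, there is a response with $\ell+1$ values for which $\mathcal S$ is a DRS and $\mathcal S^{(\ell)}_{\mathrm{cov}}=\mathcal S_{E(Z|Y)}=\mathcal L(\mathcal S)$.

By part (c), $d+e_d$ is exactly the largest dimension that SIR or the covariance methods can report in the population, over regressions having a $d$-dimensional DRS.

For spherical predictors the distribution of $u^{\mathrm T}Z$ depends only on $\|u\|$. The next definition measures how much more must be known about $u$ in general.

*Definition 2.* Forms $f_1,\ldots,f_n$ are *determining* if the distribution of $u^{\mathrm T}Z$ depends on $u$ only through $\|u\|,f_1(u),\ldots,f_n(u)$. The *complexity* of $Z$ is

$$\kappa_d=\min\sum_{r=1}^n N_d(\deg f_r-1),$$

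where the minimum is over all determining lists.

Thus a linear form has weight 1, a quadratic form has weight $d$ and a cubic form has weight $d(d+1)/2$. The $p$ co-ordinates are always determining, and the empty list is determining when $Z$ is spherical.

*Proposition 2.* For every standardized $Z$ and $1\leq d<p$, $e_d\leq\kappa_d$.

## 4. Predictors with a given excess

### 4.1. Population structure

The definition of $e_d$ involves no polynomials, and it allows the spurious directions to change arbitrarily with $\mathcal S$. Nevertheless, a bound on $e_d$ produces a short determining list.

*Proposition 3.* Assume the analyticity condition. Let $2\leq d<p$ and $m\geq1$, suppose that

$$e_d<N_d(m),\tag{1}$$

and let $\mathcal S$ be any regular subspace of dimension $d$. Then there are forms $f_1,\ldots,f_n$ of degree at most $m$, of which at most

$$e_d\,N_d(m-j+1)/N_d(m)\tag{2}$$

have degree $j$ for each $j=1,\ldots,m$, such that the following statements hold.

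(a) The joint distribution of $(P_{\mathcal S}Z,u^{\mathrm T}Z)$ depends on $u$ only through $\|u\|$, $P_{\mathcal S}u$ and $f_1(u),\ldots,f_n(u)$.

(b) For every subspace $\mathcal T$, of any dimension,

$$\mathcal L(\mathcal T)\subseteq\mathcal S+\mathcal T+\mathrm{span}\{\nabla f_r(u):u\in\mathcal T,\ 1\leq r\leq n\}.$$

(c) Suppose also that $E\|Z\|^m<\infty$. If $\|u\|=\|v\|$ and

$$E\{(u^{\mathrm T}Z)^j\mid P_{\mathcal S}Z\}=E\{(v^{\mathrm T}Z)^j\mid P_{\mathcal S}Z\},\qquad j=1,\ldots,m,$$

then $u^{\mathrm T}Z$ and $v^{\mathrm T}Z$ have the same conditional distribution given $P_{\mathcal S}Z$.

Neither the degrees nor the counts involve $p$. Part (b) says that one list accounts for the spurious directions in every regression with these predictors. Part (c) gives the thresholds a statistical meaning: below the $m$th threshold, $m$ conditional moments distinguish the conditional distributions of all standardized linear combinations of the predictors.

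Adding the weights of the forms gives the converse of proposition 2.

*Proposition 4.* Under the analyticity condition, if $2\leq d<p$, $m\geq1$ and $e_d<N_d(m)$, then

$$e_d\leq\kappa_d\leq d+(2^m-1)e_d .$$

#### 4.1.1. Example 1

Let $Z$ be a finite normal mixture with component means $\mu_r$ and covariance matrices $\Sigma_r$. Differentiating $\psi$ shows that

$$\mathcal L(\mathcal T)\subseteq\mathrm{span}\{\mu_r\}+\sum_r\Sigma_r\mathcal T .$$

The spurious directions therefore come from fixed vectors and from fixed linear images of the true directions.

Proposition 3 with $m=2$ shows that this description is forced. For any distribution that satisfies the analyticity condition and has $e_d<d(d+1)/2$ for some $2\leq d<p$, there are a subspace $\mathcal A$ and symmetric matrices $B_1,\ldots,B_t$ such that, for all $\mathcal T$,

$$\mathcal L(\mathcal T)\subseteq\mathcal A+\mathcal T+B_1\mathcal T+\cdots+B_t\mathcal T,\qquad \dim\mathcal A\leq d+e_d,\quad t\leq\frac{2e_d}{d+1}.$$

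For a specific case, mix $N(0,I+B)$ and $N(0,I-B)$ equally, where $B$ is diagonal with distinct entries in $(0,1)$. Then

$$\psi(u)=\exp(-\|u\|^2/2)\cosh(u^{\mathrm T}Bu/2),$$

so $\mathcal L(\mathcal S)=\mathcal S+B\mathcal S$. Taking $\mathcal S=\mathrm{span}\{\gamma,B^2\gamma,\ldots,B^{2d-2}\gamma\}$ with $\gamma=(1,\ldots,1)^{\mathrm T}$ shows that $e_d=\min(d,p-d)$.

#### 4.1.2. Example 2

Let $m\geq2$ and $F(u)=\sum_iu_i^{m+1}$, and let $\varphi_\sigma$ denote the $N(0,\sigma I)$ density. For small $\varepsilon>0$,

$$\varphi_1+\varepsilon F(-\nabla)\varphi_{1/2}$$

is positive, since the second term is a polynomial times $\exp(-\|z\|^2)$. It is a standardized density with

$$\psi(u)=\exp(-\|u\|^2/2)\pm\varepsilon F(u)\exp(-\|u\|^2/4),$$

where the sign depends on $m$. Hence $\mathcal L(\mathcal S)=\mathcal S+\mathrm{span}\{\nabla F(u):u\in\mathcal S\}$.

Suppose that a basis matrix for $\mathcal S$ has rows $g_1,\ldots,g_p$. Then $\mathcal L(\mathcal S)$ is the column space of the matrix whose $i$th row lists the monomials of degrees 1 and $m$ in $g_i$. These monomials are linearly independent functions, so the matrix has full rank for almost all choices of rows. Thus

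$$e_d=\min\{N_d(m),\,p-d\},\qquad 1\leq d<p.\tag{3}$$

The two-component mixture in example 1 satisfies equation (3) with $m=1$. For that case we put $F(u)=u^{\mathrm T}Bu$.

### 4.2. Exactness of the thresholds

Fix $d\geq2$ and $m\geq1$. For large $p$ the distributions in equation (3) have $e_d=N_d(m)$, so they miss condition (1) by one. Suppose that $n$ forms of degree at most $m$ are determining. For any $d'$ with $d'+N_{d'}(m)\leq p$, proposition 2 gives

$$n\geq\frac{N_{d'}(m)}{N_{d'}(m-1)}=\frac{d'+m-1}{m}.$$

Thus $n\to\infty$ as $p\to\infty$. At the threshold, no bound that is free of $p$ is possible in part (a) of proposition 3.

Part (c) also fails there for large $p$. The first $m$ conditional moments are determined by $\partial_u^j\psi(x)$ for $x\in\mathcal S$ and $j\leq m$. These depend on $u$ only through $\|u\|$, $P_{\mathcal S}u$ and the coefficients of the polynomials $\partial_u^jF$ on $\mathcal S$, $1\leq j\leq m$. Apart from $\|u\|$, this is a list of boundedly many forms of degree at most $m$, which cannot be determining.

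## 5. Connection between $e_d$ and $e_{d'}$

The number of indices is usually unknown, so it is useful to transfer a bound from one dimension to another.

*Proposition 5.* Assume the analyticity condition, and let $2\leq d<d'<p$ and $m\geq0$. If $e_d\leq N_d(m)$, then

$$\frac{e_{d'}}{N_{d'}(m)}\leq\frac{e_d}{N_d(m)}.\tag{4}$$

If $e_d<N_d(m)$, then

$$e_{d'}\leq\frac{e_d}{N_d(m)}\{N_{d'}(m)-N_{d'-d}(m)\}.\tag{5}$$

By equation (3), equality can hold in inequality (4) for each $m\geq1$. The bound (5) is a polynomial in $d'$ of degree less than $m$. Falling below a threshold in one dimension therefore lowers the possible rate of growth in all higher dimensions.

The case $d=2$ is especially simple. Suppose that the analyticity condition holds and that $e_2=r\geq1$. Since $N_2(m)=m+1$, proposition 3 applies with $m=r$ and gives at most $r-j+1$ forms of degree $j$. Including the two co-ordinates of $P_{\mathcal S}u$, we obtain a determining list of at most $2+r(r+1)/2$ forms of degree at most $r$. Proposition 5 with $m=r-1$ gives

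$$e_d\leq\binom{d+r-2}{r-1},\qquad 2\leq d<p.$$

For instance, if no two-index regression has more than two spurious directions, then no $d$-index regression has more than $d$.

Single-index regressions give no such control. Example 2 with $m\geq p$ has $e_1=1$ but $e_2=p-2$. Every single-index regression then has at most one spurious direction, while in some two-index regressions SIR reports all of $\mathbb R^p$.

## 6. Discussion

### 6.1. Assumptions

Finite moments of all orders cannot replace the analyticity condition. To see this, let $p\geq7$ and take unit vectors $c_1,\ldots,c_p$ in a three-dimensional subspace $\mathcal T$, any three of them linearly independent. Choose $0<\delta<1/2$ so that any three vectors within distance $2\delta$ of three different $c_i$ are still independent. Choose a basis $a_1,\ldots,a_p$ of $\mathbb R^p$ with $\|a_i-c_i\|<\delta$. The open balls of radius $\delta$ about the points $\pm a_i$ are disjoint and bounded away from the origin. A two-dimensional subspace meets them for at most two values of $i$.

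Let $\chi$ be smooth, with $\chi=0$ on $[\delta^2,\infty)$ and $\chi'\neq0$ on $[0,\delta^2)$. The function

$$g(u)=\sum_i\{\chi(\|u-a_i\|^2)+\chi(\|u+a_i\|^2)\}$$

is the Fourier transform of a real, even, rapidly decreasing function $h$. All moments of $h$ vanish, because $g=0$ near the origin. Put $h^*(z)=\max_{\|y\|=\|z\|}|h(y)|$. For small $\varepsilon>0$ and a suitable $\sigma$,

$$\varepsilon(h+h^*)+\Big(1-\varepsilon\int h^*\Big)\varphi_\sigma$$

is a standardized density with all moments finite. Its function $\psi$ is a radial function plus $\varepsilon g$.

In the balls about $\pm a_i$ we have $\nabla\psi(u)\in\mathrm{span}\{u,a_i\}$, and outside the balls $\nabla\psi(u)$ is a multiple of $u$. Hence $e_2\leq2$. But $\nabla g(c_i)$ is a non-zero multiple of $c_i-a_i$, so $\mathcal L(\mathcal T)$ contains every $a_i$ and $e_3=p-3$. This violates inequality (4) with $m=1$. By proposition 2, it also rules out determining lists whose length and degree are bounded independently of $p$.

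### 6.2. Related algebra

Our counting argument uses the theorem of Macaulay (1927) on monomials and an idea from the theory of generic initial ideals (Green, 1998). Proposition 5 is an analogue of the hyperplane restriction theorem of Green (1989), whose analytic versions were given by Grundmeier *et al.* (2014) and Gao and Ng (2024). Those results bound dimensions of spans. Proposition 3 requires a further step, which uses the fact that the spanning vectors are gradients to recover the distribution itself.

Bounds that are independent of the number of variables also appear in the small subalgebra theorem of Ananyan and Hochster (2020), which we do not use. That theorem starts from boundedly many forms of bounded degree. Here the existence of such forms is the conclusion.

### 6.3. Limitations

The results are exact population statements. They count spurious directions without measuring their strength, and we have not proved a version in which weak directions are ignored. Although the thresholds are exact, we do not know whether the factor $2^m-1$ in proposition 4 is the best possible.

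## Appendix A: Justifications

### A.1. Proposition 1

Write $c=\cos+\sin$, so that $\nabla\psi(x)=E\{c'(x^{\mathrm T}Z)Z\}$. A vector $v$ is orthogonal to $\mathcal L(\mathcal S)$ if and only if $E(v^{\mathrm T}Z\mid P_{\mathcal S}Z)=0$. By uniqueness of Fourier transforms, this is equivalent to $E\{v^{\mathrm T}Z\exp(\mathrm ix^{\mathrm T}Z)\}=0$ for all $x\in\mathcal S$. Considering $x$ and $-x$ together, it is equivalent to $v^{\mathrm T}\nabla\psi=0$ on $\mathcal S$. This proves part (a). By continuity, the span may be taken over any dense subset of $\mathcal S$.

For part (b), let $\Gamma_0$ be a basis matrix of a regular subspace. Choose $d+e_d$ non-zero vectors $t_r\in\mathbb R^d$ such that the $\nabla\psi(\Gamma_0t_r)$ are independent. The Gram determinant of the $\nabla\psi(\Gamma t_r)$ is continuous in $\Gamma$, which gives openness. Under the analyticity condition it is analytic on the set of $p\times d$ matrices of rank $d$. This set is connected because $d<p$, so the determinant is non-zero almost everywhere.

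For part (c), choose $x_1,\ldots,x_\ell\in\mathcal S$ whose gradients form a basis of $\mathcal L(\mathcal S)$. Set

$$\Pr(Y=r\mid Z)=\{2+c'(x_r^{\mathrm T}Z)\}/(4\ell),\qquad r=1,\ldots,\ell,$$

and give the remaining probability to $Y=0$. This is legitimate because $|c'|\leq\sqrt2$. Then $\mathcal S$ is a DRS and $E\{Z\,1(Y=r)\}=\nabla\psi(x_r)/(4\ell)$. Each indicator is a polynomial in $Y$ of degree at most $\ell$, so both subspaces equal $\mathcal L(\mathcal S)$.

### A.2. Proposition 2

Let $f_1,\ldots,f_n$ be determining. Then $\psi$ is constant on the level sets of the polynomial map $(\|u\|^2,f_1,\ldots,f_n)$. Let $U$ be the set where the Jacobian of this map has its largest rank. The complement of $U$ is a proper algebraic subset. By the constant rank theorem,

$$\nabla\psi(u)\in\mathrm{span}\{u,\nabla f_1(u),\ldots,\nabla f_n(u)\},\qquad u\in U.$$

The regular subspaces form a non-empty open set, so some regular $\mathcal S$ meets $U$. Then $\mathcal S\cap U$ is dense in $\mathcal S$. Therefore $\mathcal L(\mathcal S)$ lies in the sum of $\mathcal S$ and the spaces $\mathrm{span}\{\nabla f_r(u):u\in\mathcal S\}$. On $\mathcal S$, $\nabla f_r$ is a homogeneous polynomial with $N_d(\deg f_r-1)$ vector coefficients, and its values lie in their span. The result follows.

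### A.3. Two lemmas

Let $\mathbb N=\{0,1,\ldots\}$, let $\iota_1,\ldots,\iota_d$ be the unit vectors of $\mathbb N^d$ and put $\Delta=\{0,\iota_2,\ldots,\iota_d\}$.

The *shadow* of a set of monomials of degree $D$ in $y_1,\ldots,y_d$ is the set of their monomial multiples of degree $D+1$. We use the following theorem of Macaulay (1927). Among sets of a given size, the shadow is smallest for the initial segment of the lexicographic order beginning with $y_1^D$. The first lemma is a standard kind of consequence.

*Lemma 1.* Let $d\geq2$ and $j\geq0$. If $X\subset\mathbb N^d$ is finite and $|X+\Delta|\leq N_d(j+1)$, then

$$|X|\leq|X+\Delta|\,N_d(j)/N_d(j+1).$$

*Proof.* Adding $\Delta$ does not change the first co-ordinate. We may therefore treat each value of that co-ordinate separately and add the inequalities. For a large $D>j$, identify $\alpha\in X$ with the monomial of degree $D$ whose exponents in $y_2,\ldots,y_d$ are $\alpha_2,\ldots,\alpha_d$. Then $X+\Delta$ corresponds to the shadow. By Macaulay's theorem we may assume that $X$ is an initial segment.

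The first $N_d(j)$ monomials are the multiples of $y_1^{D-j}$, and their shadow has $N_d(j+1)$ elements. Any further monomial, multiplied by $y_d$, would add another. Hence $X=y_1^{D-j}X'$ for a set $X'$ of monomials of degree $j$.

Give the pair $(y^\beta,y^\beta y_a)$ weight $\beta_a+1$. The pairs starting at a member of $X'$ have total weight $j+d$. Those ending at a member of its shadow have total weight at most $j+1$. Thus $(j+d)|X|\leq(j+1)|X+\Delta|$. This is the assertion, since $N_d(j+1)/N_d(j)=(j+d)/(j+1)$. ∎

*Lemma 2.* Assume the analyticity condition. Let $\mathcal S$ be regular with dimension $d\geq2$, and write $e=e_d$. There are a decomposition $\mathcal S=\mathcal H\oplus\mathbb Rb$ and forms $q_1,\ldots,q_e$ with the following properties.

(a) Each form is $q_r(u)=\partial_u^j\psi(x)$ for some $j\geq1$ and some non-zero $x\in\mathcal H$.

(b) The map $Q(y)=(P_{\mathcal H}y,\|y\|^2,q_1(y),\ldots,q_e(y))$ has Jacobian rank $d+e$ at $b$. On the set $\Omega$ where it has this rank,

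$$\mathcal L(\mathcal H+\mathbb Ry)=\mathcal H+\mathrm{span}\{y,\nabla q_1(y),\ldots,\nabla q_e(y)\}.\tag{6}$$

(c) Let $w_i$ be the number of the forms that have degree greater than $i$. If $e\leq N_d(m)$, then $w_{m+1}=0$ and

$$w_i\leq e\,N_d(m-i)/N_d(m),\qquad 0\leq i\leq m.\tag{7}$$

In particular, $w_m=0$ if $e<N_d(m)$.

*Proof. Step 1: choice of $\mathcal H$.* For $v\perp\mathcal S$, let $g_v$ be the restriction of $v^{\mathrm T}\nabla\psi$ to $\mathcal S\setminus\{0\}$. Let $W$ be the space of these functions. The kernel of $v\mapsto g_v$ is $\mathcal L(\mathcal S)^\perp$, so $\dim W=e$. Since $d\geq2$, the set $\mathcal S\setminus\{0\}$ is connected, and each member of $W$ is determined by its Taylor series at any one point.

Given a basis $b_1,\ldots,b_d$ of $\mathcal S$, use the local co-ordinates

$$x=(1+t_1)b_1+t_2b_2+\cdots+t_db_d .$$

Let $W_i$ consist of the members of $W$ whose Taylor series in $t$ is divisible by $t_d^i$. These spaces decrease with $i$ and are eventually zero. Each is the common kernel of linear functionals on $W$ that depend analytically on the basis. Hence a sufficiently small change of basis increases none of the dimensions $\dim W_i$.

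Fix a basis that minimizes $\sum_i\dim W_i$. All the dimensions are then constant near this basis. Put $\mathcal H=\mathrm{span}\{b_1,\ldots,b_{d-1}\}$ and $b=b_d$.

*Step 2: choice of the forms.* Let $O$ be an open ball in $\mathcal H$, centred at $b_1$, that excludes the origin. Consider the forms $q(u)=\partial_u^j\psi(x)$ with $x\in O$ and $j\geq1$. For every $y$,

$$\nabla q(y)=j\,\partial_y^{j-1}\nabla\psi(x)\in\mathcal L(\mathcal H+\mathbb Ry).\tag{8}$$

The inclusion holds because $\nabla\psi(x+\tau y)$ lies in that subspace for all $\tau$.

Let $\mathcal L_i$ be spanned by $\mathcal S$ and the vectors $\nabla q(b)$ for those forms with degree at most $i$. By expression (8), $v\perp\mathcal L_i$ if and only if $v\perp\mathcal S$ and $g_v\in W_i$. Thus

$$\dim\mathcal L_i=d+e-\dim W_i .$$

For each $i\geq1$, choose $\dim W_{i-1}-\dim W_i$ forms of degree $i$ whose gradients at $b$ extend $\mathcal L_{i-1}$ to $\mathcal L_i$. This gives $e$ forms satisfying part (a), with $w_i=\dim W_i$, and $Q$ has rank $d+e$ at $b$.

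For $y\in\Omega$, the right-hand side of equation (6) has dimension $d+e$. It is contained in the left-hand side by expression (8). The left-hand side has dimension at most $d+e$ by the definition of the excess. This proves part (b).

*Step 3: leading exponents.* Order $\mathbb N^d$ lexicographically, comparing the last co-ordinate first. The leading exponent of a non-zero power series is the least exponent that occurs in it. Let $X$ be the set of leading exponents of the non-zero members of $W$, and put

$$X_i=\{\alpha\in\mathbb N^d:\alpha+i\iota_d\in X\}.$$

By Gaussian elimination, a finite dimensional space of series has as many leading exponents as its dimension. Hence $|X_i|=w_i$. We claim that

$$X_i+\Delta\subseteq X_{i-1},\qquad i\geq1.\tag{9}$$

Let $g\in W$ have leading exponent $\beta$, with $j=\beta_d\geq1$, and fix $a<d$. Replace $b_a$ by $b_a-\varepsilon b_d$. This replaces the co-ordinate $t_d$ by $t_d+\varepsilon\mu_a$, where $\mu_1=1+t_1$ and $\mu_a=t_a$ for $a>1$. The other co-ordinates are unchanged.

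The space $W_j$ for the new basis has constant dimension for small $\varepsilon$. It is therefore cut out by $e-w_j$ independent linear equations with coefficients analytic in $\varepsilon$. So $g$ extends to an analytic curve $g_\varepsilon$ in $W$ that lies in these spaces, and

$$g_\varepsilon=(t_d+\varepsilon\mu_a)^j\,h(\varepsilon,t)$$

with $h$ analytic near $(0,0)$. The derivative of the curve at $\varepsilon=0$ belongs to $W$. It equals $j\mu_ag/t_d$ plus a multiple of $t_d^j$. Its leading exponent is $\beta-\iota_d$ if $a=1$, and $\beta-\iota_d+\iota_a$ if $1<a<d$. This proves inclusion (9) for every element of $\Delta$ except $\iota_d$, for which it follows from the definition of $X_i$.

*Step 4: counting.* Inequality (7) holds for $i=0$. Suppose that it holds for $i-1$, where $1\leq i\leq m$. Then

$$|X_i+\Delta|\leq w_{i-1}\leq N_d(m-i+1),$$

and lemma 1 with $j=m-i$ gives inequality (7) for $i$. Finally, $w_m\leq1<|\Delta|$, so inclusion (9) forces $X_{m+1}$ to be empty. ∎

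### A.4. Proposition 3

Take the forms of lemma 2. By condition (1) they have degree at most $m$. Expand each about $b$ as

$$q_r(b+u)=q_r(b)+\sum_{j=1}^{\deg q_r}f_{rj}(u),$$

where $f_{rj}$ is homogeneous of degree $j$. The required list consists of the $f_{rj}$. There are $w_{j-1}$ of degree $j$, so inequality (7) gives the count (2).

#### A.4.1. Part (a)

Since $Q$ is a submersion at $b$, there is a neighbourhood $V\subseteq\Omega$ of $b$ in which its level sets are connected manifolds. Fix $x\in\mathcal H$ and $\lambda\neq0$. The gradient of $y\mapsto\psi(x+\lambda y)$ lies in $\mathcal L(\mathcal H+\mathbb Ry)$. By equation (6), it is normal to the level set through $y$. This function is therefore constant on each level set of $Q$ in $V$.

Suppose that $u$ and $v$ have the same length, the same projection on $\mathcal S$ and the same values of all the $f_{rj}$. If either lies in $\mathcal S$ then $u=v$, so assume that neither does. Comparing coefficients of $\tau$ gives

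$$Q(b+\tau u)=Q(b+\tau v)\qquad\text{for all }\tau.$$

Both points lie in $V$ when $\tau$ is small, and then

$$\psi(x+\lambda b+\lambda\tau u)=\psi(x+\lambda b+\lambda\tau v).$$

As $\tau$ varies, neither argument passes through the origin. Both sides are thus analytic on $\mathbb R$, and they agree for all $\tau$. The points $x+\lambda b$ are dense in $\mathcal S$, so $\psi(z+\tau u)=\psi(z+\tau v)$ for all $z\in\mathcal S$ and all $\tau$. The two joint characteristic functions are equal.

#### A.4.2. Part (b)

Fix $u$ and let $\mathcal G$ be spanned by $\mathcal S$, $u$ and all the $\nabla f_{rj}(u)$. By proposition 1 it suffices to show that $\nabla\psi(u)\in\mathcal G$. We have

$$\nabla q_r(b+\tau u)=\sum_j\tau^{j-1}\nabla f_{rj}(u)\in\mathcal G .$$

Equation (6) at $y=b$ gives $\mathcal L(\mathcal S)\subseteq\mathcal G$, which settles the case $u\in\mathcal S$.

If $u\notin\mathcal S$, equation (6) gives $\nabla\psi(b+\tau u)\in\mathcal G$ for small $\tau$, and likewise $\nabla\psi(\lambda b+\lambda\tau u)\in\mathcal G$ for each $\lambda\neq0$. These lines avoid the origin, so the inclusion extends to all $\tau$ by analyticity. Take $\tau=1/\lambda$ and let $\lambda\to0$.

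#### A.4.3. Part (c)

If $q_r(u)=\partial_u^i\psi(x)$, then $i\leq m$, and differentiation under the expectation gives

$$f_{rj}(u)=\binom ij E\{(u^{\mathrm T}Z)^j(b^{\mathrm T}Z)^{i-j}c^{(i)}(x^{\mathrm T}Z)\}.$$

Since $b$ and $x$ lie in $\mathcal S$, this is determined by $E\{(u^{\mathrm T}Z)^j\mid P_{\mathcal S}Z\}$. Also $P_{\mathcal S}u=E\{(u^{\mathrm T}Z)P_{\mathcal S}Z\}$ is determined by the first conditional moment. The conclusion now follows from part (a).

### A.5. Proposition 4

The lower bound is proposition 2. By proposition 3, the $f_{rj}$ and the $d$ co-ordinates of $P_{\mathcal S}u$ are determining. Hence

$$\kappa_d\leq d+e_d\sum_{i=0}^{m-1}\frac{N_d(m-i)\,N_d(i)}{N_d(m)} .$$

Because $j!\,N_d(j)=d(d+1)\cdots(d+j-1)$, the $i$th term of the sum is at most $\binom mi$. The sum is therefore at most $2^m-1$.

### A.6. Proposition 5

By proposition 1, for almost every $p\times d'$ matrix the first $d$ columns span a regular subspace $\mathcal S$ and all the columns span a regular subspace $\mathcal T$. Apply lemma 2 to $\mathcal S$. Write $\mathcal T=\mathcal H\oplus\mathcal T'$, where $b\in\mathcal T'$ and $\dim\mathcal T'=d'-d+1$.

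The complement of $\Omega$ is algebraic and $b\in\Omega$, so $\mathcal T'\cap\Omega$ is dense in $\mathcal T'$. Equation (6) then gives

$$\mathcal L(\mathcal T)\subseteq\mathcal T+\mathrm{span}\{\nabla q_r(y):y\in\mathcal T',\ 1\leq r\leq e_d\}.$$

A form of degree $i+1$ contributes at most $N_{d'-d+1}(i)=\sum_{j=0}^iN_{d'-d}(j)$ dimensions. Summing over the forms and using inequality (7),

$$e_{d'}\leq\sum_{j=0}^mw_j\,N_{d'-d}(j)\leq\frac{e_d}{N_d(m)}\sum_{j=0}^mN_d(m-j)\,N_{d'-d}(j)=\frac{e_d}{N_d(m)}N_{d'}(m).$$

This is inequality (4). If $e_d<N_d(m)$ then $w_m=0$, and omitting the term $j=m$ gives inequality (5).

## References

Ananyan, T. and Hochster, M. (2020) Small subalgebras of polynomial rings and Stillman's conjecture. *J. Am. Math. Soc.*, **33**, 291–309.

Cook, R. D. (1998) *Regression Graphics: Ideas for Studying Regressions through Graphics*. New York: Wiley.

Cook, R. D. and Nachtsheim, C. J. (1994) Reweighting to achieve elliptically contoured covariates in regression. *J. Am. Statist. Ass.*, **89**, 592–599.

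Eaton, M. L. (1986) A characterization of spherical distributions. *J. Multiv. Anal.*, **20**, 272–276.

Gao, Y. and Ng, S.-C. (2024) A hyperplane restriction theorem for holomorphic mappings and its application for the gap conjecture. *Math. Ann.*, **388**. (arXiv:2110.07673.)

Green, M. (1989) Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. *Lect. Notes Math.*, **1389**, 76–86.

Green, M. (1998) Generic initial ideals. In *Six Lectures on Commutative Algebra*, pp. 119–186. Basel: Birkhäuser.

Grundmeier, D., Lebl, J. and Vivas, L. (2014) Bounding the rank of Hermitian forms and rigidity for CR mappings of hyperquadrics. *Math. Ann.*, **358**, 1059–1089.

Guan, Y., Xie, C. and Zhu, L. (2017) Sufficient dimension reduction with mixture multivariate skew-elliptical distributions. *Statist. Sin.*, **27**, 335–355.

Hall, P. and Li, K. C. (1993) On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, **21**, 867–889.

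Li, B. and Dong, Y. (2009) Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.*, **37**, 1272–1298.

Li, K. C. (1991) Sliced inverse regression for dimension reduction (with discussion). *J. Am. Statist. Ass.*, **86**, 316–342.

Macaulay, F. S. (1927) Some properties of enumeration in the theory of modular systems. *Proc. Lond. Math. Soc.*, **26**, 531–555.

Steinberger, L. and Leeb, H. (2018) On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli*, **24**, 565–591.

Yin, X. and Cook, R. D. (2002) Dimension reduction for the conditional $k$th moment in regression. *J. R. Statist. Soc.* B, **64**, 159–175.
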